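# A short convergence proof for optimistic minimax search with or without dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit optimistic minimax search with dwell time (OMSd), a planner for deterministic switched systems in which a maximizer and a minimizer take turns choosing among finitely many modes. For discounted rewards in $[0,1]$, Buşoniu, Ben Rejeb, Lal, Morarescu and Daafouz bounded its suboptimality in terms of the computational budget and a complexity measure. We give a short, self-contained proof of their theorem for arbitrary, possibly different dwell time limits, with explicit constants. A single induction, which merges two known properties of the search, locates the expanded nodes. The matrix argument that bounded the complexity measure is replaced by the observation that a signal switches at most once in a block as long as its dwell time limit. This also sharpens the worst-case bound.

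*Key words:* Switched systems; optimistic planning; minimax search; dwell time; convergence rates.

## 1 Introduction

A switched system evolves under one of several dynamical modes, selected by a switching signal. When a controller owns one such signal and an opponent owns another, optimal control becomes a zero-sum game on an infinite tree of mode sequences. Minimum dwell times remove the branches that switch too quickly. The OMSd algorithm [3] explores the remaining tree with the help of lower and upper bounds on values.

The main result about OMSd is Theorem 8 of [3]. Assume finitely many modes, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. Let $d$ be the smaller dwell time limit and $N$ the larger number of modes of the two agents. If at most $C\kappa^{h/d}$ nodes at each depth $h$ are near-optimal, in a sense recalled below, then the error after $n$ expansions is $O(n^{-d\log(1/\gamma)/\log\kappa})$ for $\kappa>1$ and $O(\gamma^{n/C})$ for $\kappa=1$. Proposition 6 of [3] completes the result by showing that one can always take $\kappa\le dN$.

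The proof in [3] imports a lemma and two theorems from [1]. To bound $\kappa$, it embeds the tree in one with equal dwell time limits and classifies the nodes in a $d\times d$ matrix according to their current dwell times. It then uses an entrywise estimate on this matrix, whose proof is described as very technical and is deferred to a supplement.

Our proof consists of one induction on the search tree (Lemma 2), one direct count (Proposition 5) and a geometric sum (Theorem 7). It assumes no result from the literature. The count treats the two signals separately and never tracks their current dwell times, so the auxiliary tree, the matrix and its estimate are not needed. It gives $\kappa\le 1+d(N-1)$, and in the unconstrained case it removes a loss that [3] reports relative to [5].

In game tree search, OMSd descends from B* [2,10]. Its unconstrained version was analyzed in [5], and the rate for equal dwell time limits was obtained in [1]. The established argument rests on two facts: the propagated bounds enclose the minimax values, and the intervals between these bounds are nested along the selected path. These ideas go back to [5]. They also appear as separate steps in the analysis by Kaufmann and Koolen of finite trees with noisy leaves [8, Secs. 2.1 and 3.4]. Lemma 2 obtains what is needed from both in one chain of inequalities. Converting a node count into a depth guarantee is the standard last step of optimistic planning [6].

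In switched control, the single-signal node count was bounded in [4], and that bound is reused for hybrid inputs in [9]. Sequences with a minimum dwell time are also known as run-length-limited sequences, and their enumeration is classical [7]. We claim no priority for the block count as a combinatorial fact.

The two simplifications are therefore of different sizes. If $C$ and $\kappa$ are regarded as given, our proof only condenses known ideas. The substantial saving is in bounding $\kappa$, which is the technical part of [3] and the only place where dwell times matter. This comparison is based on the texts of [3,8,9]; we have not checked it against the proofs in [1,4,5] or the supplement of [3].

Sec. 2 sets up the problem and Sec. 3 recalls the algorithm. The proof is in Sec. 4, and Sec. 5 concludes.

## 2 Problem definition

### 2.1 Dynamics and dwell time constraints

The setting is that of [3]. The max agent has a finite set $U$ of $N_u\ge1$ modes, and the min agent a finite set $W$ of $N_w\ge 1$ modes. They move alternately, producing $(z_0,z_1,z_2,z_3,\dots)=(u_0,w_0,u_1,w_1,\dots)$. From a fixed initial state $x_0$, the state follows $x_{h+1}=f(x_h,z_h)$, where $f$ is arbitrary, and step $h$ earns the reward $\rho(x_h,z_h)$.

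**Assumption 1** *All rewards lie in $[0,1]$, and the discount factor satisfies $0<\gamma<1$.*

A max *switch* is an index $k\ge1$ with $u_k\ne u_{k-1}$, and min switches are defined in the same way. Given integer dwell time limits $d_u,d_w\ge1$, a sequence is *admissible* if any two max switches are at least $d_u$ apart and any two min switches are at least $d_w$ apart. A limit of 1 imposes no constraint. We write
$$d=\min\{d_u,d_w\},\qquad N=\max\{N_u,N_w\}.$$

The finite admissible sequences are the nodes of a tree, whose root is the empty sequence $\mathbf z_0$. Let $\mathcal S_h$ be the set of nodes of length, or depth, $h$. Nodes of even depth are max nodes and the others are min nodes. The children $\mathcal C(\mathbf z)$ of a node are its admissible one-step extensions. There is always at least one, since an agent may keep its mode. For a real function $F$ on the children, put
$$\operatorname{opt}_{\mathbf z}F=\begin{cases}\max_{\mathbf z'\in\mathcal C(\mathbf z)}F(\mathbf z')&\text{if $\mathbf z$ is a max node,}\\ \min_{\mathbf z'\in\mathcal C(\mathbf z)}F(\mathbf z')&\text{if $\mathbf z$ is a min node.}\end{cases}$$

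### 2.2 Minimax values

For $\mathbf z=(z_0,\dots,z_{h-1})\in\mathcal S_h$, define
$$l(\mathbf z)=\sum_{j=0}^{h-1}\gamma^j\rho(x_j,z_j),\qquad \delta(h)=\frac{\gamma^h}{1-\gamma},\qquad b(\mathbf z)=l(\mathbf z)+\delta(h).$$
The values of the game with horizon $H$ are given by $v_H=l$ at depth $H$ and $v_H(\mathbf z)=\operatorname{opt}_{\mathbf z}v_H$ at smaller depths. The minimax value of a node is $v(\mathbf z)=\lim_{H\to\infty}v_H(\mathbf z)$, and the value of the problem is $v^*=v(\mathbf z_0)$.

These limits exist because, by Assumption 1, $v_H(\mathbf z)$ is nondecreasing in $H$ and stays in $[l(\mathbf z),b(\mathbf z)]$. Finite maxima and minima commute with limits, so
$$l(\mathbf z)\le v(\mathbf z)\le b(\mathbf z),\qquad v(\mathbf z)=\operatorname{opt}_{\mathbf z}v.\tag{1}$$

## 3 Algorithm

OMSd maintains a finite subtree $\mathcal T$ in which every node is either a leaf or has all its children. It computes the following bounds on this subtree:
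$$\big(L(\mathbf z),B(\mathbf z)\big)=\begin{cases}\big(l(\mathbf z),\,b(\mathbf z)\big)&\text{if $\mathbf z$ is a leaf of $\mathcal T$,}\\ \big(\operatorname{opt}_{\mathbf z}L,\,\operatorname{opt}_{\mathbf z}B\big)&\text{otherwise.}\end{cases}\tag{2}$$

An *optimistic descent* is a path from a node of $\mathcal T$ down to a leaf that moves to a child with largest $B$ at each max node, and to a child with smallest $L$ at each min node. At least one such descent starts from every node, and any final segment of an optimistic descent is again an optimistic descent.

**Algorithm 1** OMSd [3], with budget $n\ge1$

1. Set $\mathcal T=\{\mathbf z_0\}$.
2. Repeat $n$ times: follow an optimistic descent from the root, *expand* its final leaf $\mathbf e$ by adding $\mathcal C(\mathbf e)$ to $\mathcal T$, and update (2).
3. Return a deepest expanded node $\hat{\mathbf z}$, together with $l(\hat{\mathbf z})$ and $b(\hat{\mathbf z})$.

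We denote the depth of $\hat{\mathbf z}$ by $h^*$. Ties may be broken arbitrarily.

## 4 Analysis

### 4.1 Constrained case

Assumption 1 is in force throughout. We first locate the expanded nodes, then count the candidates at each depth, and finally derive the rates.

**Lemma 2** *At any stage of the algorithm, if an optimistic descent from $\mathbf z\in\mathcal T$ ends at the leaf $\mathbf e$, then*
$$l(\mathbf e)\le L(\mathbf z)\le v(\mathbf z)\le B(\mathbf z)\le b(\mathbf e).\tag{3}$$

*Proof:* We use induction from the leaves upward. If $\mathbf z$ is a leaf, then $\mathbf e=\mathbf z$ and (3) follows from (1). Otherwise, assume the lemma for all children of $\mathbf z$, and let $\mathbf c$ be the child chosen by the descent. Taking maxima and minima over $\mathcal C(\mathbf z)$, we get
$$\begin{aligned}
l(\mathbf e)\le L(\mathbf c)&\le\max L\le\max v\le\max B=B(\mathbf c)\le b(\mathbf e)&&\text{at a max node,}\\
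l(\mathbf e)\le L(\mathbf c)&=\min L\le\min v\le\min B\le B(\mathbf c)\le b(\mathbf e)&&\text{at a min node.}
\end{aligned}$$
By (1) and (2), the three middle terms are $L(\mathbf z)$, $v(\mathbf z)$ and $B(\mathbf z)$. ■

As in [3], the near-optimal nodes at depth $h$ are
$$\mathcal T_h^*=\big\{\mathbf e\in\mathcal S_h:\ |v^*-v(\mathbf z)|\le\delta(h)\text{ for all $\mathbf z$ on the path from $\mathbf z_0$ to $\mathbf e$}\big\},$$
where the path includes its endpoints. The next statement contains Lemma 3 and Theorem 4 of [3].

**Theorem 3** *Every node expanded at depth $h$ belongs to $\mathcal T_h^*$. In particular, $|v^*-v(\hat{\mathbf z})|\le\delta(h^*)$. Moreover, $v^*\in[L(\mathbf z_0),B(\mathbf z_0)]$ at every stage.*

*Proof:* When $\mathbf e\in\mathcal S_h$ is selected, (3) applies to every node on the path to it, including the root. The values of all these nodes therefore lie in $[l(\mathbf e),b(\mathbf e)]$, an interval of length $\delta(h)$. The last claim is (3) at the root. ■

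We use the complexity measure of [3, Definition 5].

**Definition 4** *A number $\kappa\ge1$ is a complexity measure of the problem, with constant $C>0$, if $|\mathcal T_h^*|\le C\kappa^{h/d}$ for all $h\ge0$.*

To exhibit such a number for every problem, let
$$K_u=1+d_u(N_u-1),\qquad K_w=1+d_w(N_w-1).$$

**Proposition 5** *Definition 4 is always satisfied by*
$$\bar\kappa=K_u^{d/(2d_u)}K_w^{d/(2d_w)},\qquad \bar C=N_uN_wK_uK_w,$$
*and $\bar\kappa\le1+d(N-1)\le dN$.*

*Proof:* The modes $u_k$ and $w_k$ in a node of depth $h$ have indices $k\le h/2$. Cut the indices $k=1,2,\dots$ into consecutive blocks of length $d_u$. The max modes of the node meet at most $1+h/(2d_u)$ blocks, and each block contains at most one max switch. Given the preceding mode, a block is thus specified either by "no switch" or by the position of the switch and the new mode. This makes at most $K_u$ possibilities.

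Including the choice of $u_0$, there are at most $N_uK_u^{1+h/(2d_u)}$ possibilities for the max modes. Counting the min modes in the same way gives
$$|\mathcal T_h^*|\le|\mathcal S_h|\le N_uK_u^{1+h/(2d_u)}\cdot N_wK_w^{1+h/(2d_w)}=\bar C\,\bar\kappa^{h/d}.$$
Finally, since $d/d_u\le1$, Bernoulli's inequality gives $K_u^{d/d_u}\le1+d(N_u-1)\le 1+d(N-1)$, and likewise for $K_w^{d/d_w}$. ■

**Example 6** Let each agent have two modes and dwell time limit 2. After mode 1, a block can only be $(1,1)$, $(1,2)$ or $(2,2)$. Hence $K_u=K_w=\bar\kappa=3$, whereas $dN=4$. □

We can now prove Theorem 8 of [3], with explicit constants.

**Theorem 7** *Under Assumption 1, let $\kappa$ and $C$ be any pair satisfying Definition 4. For every budget $n\ge1$,*
$$|v^*-v(\hat{\mathbf z})|\le\delta(h^*)\le
\begin{cases}
\dfrac1{1-\gamma}\left(\dfrac{C}{(1-\kappa^{-1/d})\,n}\right)^{d\frac{\log(1/\gamma)}{\log\kappa}}&\text{if }\kappa>1,\\[3ex]
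\dfrac{\gamma^{\,n/C-1}}{1-\gamma}&\text{if }\kappa=1.
\end{cases}\tag{4}$$
*These bounds are $O\big(n^{-d\log(1/\gamma)/\log\kappa}\big)$ and $O(\gamma^{n/C})$, respectively.*

*Proof:* The first inequality is in Theorem 3. The $n$ expanded nodes are distinct and have depth at most $h^*$, so the same theorem gives
$$n\le\sum_{h=0}^{h^*}|\mathcal T_h^*|\le C\sum_{h=0}^{h^*}\kappa^{h/d}.$$
If $\kappa=1$, this says that $h^*\ge n/C-1$, as required. If $\kappa>1$, the last sum is at most $\kappa^{h^*/d}/(1-\kappa^{-1/d})$, so
$$\kappa^{-h^*/d}\le\frac{C}{(1-\kappa^{-1/d})\,n}.$$
Raising both sides to the power $d\log(1/\gamma)/\log\kappa$ turns the left side into $\gamma^{h^*}=(1-\gamma)\delta(h^*)$. ■

If $N\ge2$, then $\bar\kappa>1$. Inserting Proposition 5 into (4) then shows that every problem satisfying Assumption 1 has error $O(n^{-\bar\alpha})$, where
$$\bar\alpha=\frac{2\log(1/\gamma)}{d_u^{-1}\log K_u+d_w^{-1}\log K_w}\ \ge\ d\,\frac{\log(1/\gamma)}{\log(dN)}.\tag{5}$$
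The right side is the worst-case exponent of [3]. If $N=1$, the tree is a single path and (4) holds with $\kappa=C=1$.

### 4.2 Unconstrained and single-agent cases

When $d_u=d_w=1$, we have $K_u=N_u$ and $K_w=N_w$, so $\bar\kappa=\sqrt{N_uN_w}$. This is the bound of the unconstrained analysis [5], whereas specializing [3] gives only $N$.

If $N_u\ge2$ and $d_u\ge2$, the binomial theorem gives $K_u<N_u^{d_u}$, and the same holds for the min agent. Constraining either signal, provided it has at least two modes, therefore makes the guaranteed exponent $\bar\alpha$ strictly larger than in the unconstrained problem. This remains true when the other signal is unconstrained, a case in which $d=1$ and the bound $dN$ shows no gain. The comparison concerns worst-case guarantees; a constraint need not make a particular problem easier.

For a single agent, take $N_w=1$ and $N_u\ge2$, and let $\beta=\gamma^2$ be the discount per pair of moves. Then (5) becomes $\bar\alpha=d_u\log(1/\beta)/\log K_u$. The block count also bounds the number of admissible sequences of $m$ max modes by
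$$N_uK_u^{1+m/d_u}\le d_uN_u^2\,(d_uN_u)^{m/d_u}.$$
This recovers the estimate of [4] in the form used in [9, proof of Theorem 4].

## 5 Conclusions and future work

For finitely many modes and discounted rewards in $[0,1]$, the convergence theorem for OMSd follows from the chain of inequalities (3) and a geometric sum. Its worst-case form needs only the further observation that each block holds at most one switch.

The block count ignores constraints between neighboring blocks, so we do not claim that $\bar\kappa$ is optimal. Since Lemma 2 and Theorem 3 make no use of dwell times, other switching constraints that leave every node with a child can be handled by replacing the count in Proposition 5.
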